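# Regret Lower Bounds for Bandits with zCDP, without Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy limits how quickly a bandit algorithm can learn from its users. Azize and Basu quantified this limit under *zero Concentrated Differential Privacy* (zCDP): a $\rho$-Interactive zCDP policy for linear bandits on the cube has worst-case regret $\Omega(\max\{d\sqrt T,\ d/\sqrt\rho\})$. Their proof rests on group privacy, sequential couplings and a KL decomposition. We give a short proof that uses none of these. First, we write the derivative of the expected action as a correlation with the reward noise. Then, we bound this correlation in two ways. Cauchy–Schwarz gives $d\sqrt T$, and flipping the sign of one noise variable gives $d/\sqrt\rho$. The proof covers the original hard instances, has better constants, and needs a weaker privacy assumption. We also give a short proof of the companion bound for $K$ arms, with $K/\sqrt\rho$ in place of $\sqrt{K/\rho}$.

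## I. Introduction

A bandit policy learns which action is best by trying actions and observing their rewards [2]. Its regret is the reward lost while learning. When each reward comes from a different person, later actions can expose what earlier people reported.

**Example 1 (Tuning a service).** A service has $d$ settings, each in $[-1,1]$. Each new user receives a configuration and rates it. The configurations are public, and the ratings must stay confidential. No single rating may therefore have much effect on the configurations that follow.

Azize and Basu [1] study this constraint under zCDP [3]. They design private algorithms, and they answer an open question on the unavoidable cost of privacy. Their main hardness theorem [1, Theorem 9] concerns linear bandits with action set $[-1,1]^d$ and horizon $T$. It states that the minimax regret of $\rho$-Interactive zCDP policies is at least

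$$
\max\left\{\frac{e^{-2}}{8}\,d\sqrt T,\ \ \frac{e^{-2.25}}{4}\,\frac{d}{\sqrt\rho}\right\}. \tag{1}
$$

The first term is imported from [2]. For the second, they prove a group privacy property, couple two environments round by round, and bound a KL divergence by the second moment of a Hamming distance. The Bretagnolle–Huber inequality then turns this into a regret bound. *Our aim is to derive both terms of (1) from one identity.* We do not revisit the upper bounds of [1].

**Table I.** Minimax regret lower bounds under $\rho$-Interactive zCDP.

| Setting | Azize and Basu [1] | This paper |
|---|---|---|
| Linear bandits | $\max\{\frac{e^{-2}}{8}d\sqrt T,\ \frac{e^{-2.25}}{4}\frac{d}{\sqrt\rho}\}$ | $\frac d3\max\{\sqrt T,\ \sqrt{2/\rho}\}$ (Thm 1) |
| Finite-armed bandits | $\max\{\frac1{27}\sqrt{T(K-1)},\ \frac1{124}\sqrt{(K-1)/\rho}\}$ | $\frac18\max\{\sqrt{KT},\ K/\sqrt\rho\}$ (Thm 2) |

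*Contributions.*

1. **A Short Proof for Linear Bandits.** We prove (1) for all $d,T\ge1$ and $\rho>0$. Privacy is applied only to two inputs that differ in one user. Beyond elementary probability and calculus, the proof uses only Pinsker's inequality.
2. **Finite-armed Bandits.** A separate telescoping argument proves the companion bound, with a privacy term that is linear in $K$.
3. **Status of the KL Decomposition.** The intermediate inequality [1, Theorem 8] does not hold in the generality stated, and we give a counterexample. Our proofs confirm the regret bounds that were deduced from it.

*Outline.* Section II discusses earlier work, Section III fixes the definitions, and Section IV states the results. The complete proof of (1) consists of Lemma 1 and Appendix A. Appendices B and C prove the two complementary results.

## II. Related Works

*a) Lower Bounds by Coupling.* Regret lower bounds under pure DP were obtained by coupling and group privacy arguments in [4], [5], [6]. Azize and Basu [1] extend this approach to zCDP, and we know of no earlier proof of (1) by another route. We keep their hard instances. Like them, we average over the vertices of a cube, following Assouad [7] and [2, Section 24.1].

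*b) Fingerprinting and Score Attacks.* Fingerprinting arguments [8], [9] show that an accurate output must correlate with the data, while privacy limits the correlation with each record. Cai, Wang and Zhang [10] formulate this through the likelihood score for i.i.d. samples. Our proof is an instance of this idea, and its non-private half is the Cramér–Rao argument. Adapting fingerprinting to bandits is proposed as future work in [1]. Luu [11] does so for finite-armed bandits under joint DP, by differentiating the law of a table of independent Bernoulli rewards.

For linear bandits, we use a table in which any one row determines the unknown parameter, so the table has no score. We instead take the score of the *observed history*, and use the table only to apply privacy at a fixed parameter.

*c) Changing One User at a Time.* Barber and Duchi [12] show that stability in total variation suffices for lower bounds in private estimation. Our Lemma 3 is a sequential analogue of their Theorem 2. Luu [11, Theorem 4] also changes one user at a time, and obtains a $K/\epsilon$ term under $(\epsilon,\delta)$-DP. After the standard conversion from zCDP, this already gives a term linear in $K$, up to a logarithmic factor. Theorem 2 avoids that conversion.

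## III. Privacy Definitions for Bandits

### A. Background

We write $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. For $\alpha>1$, the Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q[(dP/dQ)^\alpha]$. Pinsker's and Jensen's inequalities give

$$
2\,\mathrm{TV}(P,Q)^2\le \mathrm{KL}(P\|Q)\le D_\alpha(P\|Q). \tag{2}
$$

Also, every bounded measurable function $f$ satisfies

$$
|\mathbb E_Pf-\mathbb E_Qf|\le(\sup f-\inf f)\,\mathrm{TV}(P,Q). \tag{3}
$$

A *policy* $\pi$ on an action set $\mathcal A$ is a sequence of probability kernels $\pi_t(\cdot\mid a_1,r_1,\dots,a_{t-1},r_{t-1})$, for $t\le T$.

### B. Table and Interactive zCDP

We use the definitions of [1]. A *table* $x=(x_1,\dots,x_T)$ has one row per user. The row $x_t:\mathcal A\to\mathbb R$ gives that user's reward for each action. Two tables are *neighbours* if they differ in at most one row.

An *adversary* $B=(B_t)_{t\le T}$ may override the policy's choices. In round $t$, the policy outputs

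$$
o_t\sim\pi_t\big(\cdot\mid q_1,x_1(q_1),\dots,q_{t-1},x_{t-1}(q_{t-1})\big),
$$

and the adversary queries $q_t=B_t(o_1,\dots,o_t)$. Let $\mathcal M^B_x$ be the law of $(o_1,\dots,o_T)$. For the adversary that always takes $q_t=o_t$, we write $\mathcal M_x$. This is the law of the actions when $\pi$ runs on $x$.

**Definition 1 (zCDP for Bandits).** A policy is *$\rho$-Interactive zCDP* if $D_\alpha(\mathcal M^B_x\|\mathcal M^B_{x'})\le\rho\alpha$ for all $\alpha>1$, all neighbours $x,x'$ and all adversaries $B$. It is *$\rho$-Table zCDP* if this holds for the adversary $q_t=o_t$.

Thus Interactive zCDP implies Table zCDP. Similarly, a policy is *$(\epsilon,\delta)$-Table DP* if $\mathcal M_x(E)\le e^\epsilon\mathcal M_{x'}(E)+\delta$ for all neighbours and all events $E$.

### C. Stability

**Definition 2 (Stability, after [12]).** For $\gamma>0$, a policy is *$\gamma$-stable* if $\mathrm{TV}(\mathcal M_x,\mathcal M_{x'})\le\gamma$ for all neighbours $x,x'$.

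**Lemma 1 (Privacy Implies Stability).** *A $\rho$-Table zCDP policy is $\sqrt{\rho/2}$-stable. An $(\epsilon,\delta)$-Table DP policy is $(\epsilon+\delta)$-stable.*

*Proof.* For the first claim, let $\alpha\downarrow1$ in (2). For the second, $\mathcal M_{x'}(E)\ge e^{-\epsilon}(\mathcal M_x(E)-\delta)\ge\mathcal M_x(E)-\epsilon-\delta$. ∎

## IV. Lower Bounds on Regret

### A. Slope Lemma

Let $\mathcal A=[-1,1]^d$. Under a parameter $\theta\in\mathbb R^d$, the action $A_t$ earns the reward

$$
R_t=\langle\theta,A_t\rangle+\eta_t,
$$

where $\eta_t\sim\mathcal N(0,1)$ is independent of $A_1,\eta_1,\dots,A_{t-1},\eta_{t-1},A_t$. The best action has mean reward $\|\theta\|_1$, so the regret is

$$
\mathrm{Reg}_T(\pi,\theta)=\sum_{t=1}^T\sum_{i=1}^d\big(|\theta_i|-\theta_i\,\mathbb E_\theta[A_{t,i}]\big). \tag{4}
$$

For the regret to be small, $\mathbb E_\theta[A_{t,i}]$ must rise quickly from about $-1$ to about $1$ as $\theta_i$ crosses zero. The next lemma limits this slope.

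**Lemma 2 (Slope Lemma).** *Let $\pi$ be $\gamma$-stable. For all $t\le T$ and $i\le d$, the function $\theta\mapsto\mathbb E_\theta[A_{t,i}]$ is differentiable in $\theta_i$, and*

$$
\left|\frac{\partial}{\partial\theta_i}\mathbb E_\theta[A_{t,i}]\right|\le \ell_t\triangleq\min\big\{\sqrt{t-1},\ \gamma\,(t-1)\big\}.
$$

*Proof Sketch.* The derivative equals $\sum_{s<t}\mathbb E_\theta[\eta_sA_{s,i}A_{t,i}]$. Cauchy–Schwarz bounds the sum by $\sqrt{t-1}$. Replacing $\eta_s$ by $-\eta_s$ preserves the law of the noise and changes only one user, which bounds each term by $\gamma$. The complete proof is in Appendix A.

### B. Lower Bound on Regret for Linear Bandits

**Theorem 1 (Minimax Lower Bound for Linear Bandits).** *Let $d,T\ge1$ and let $\pi$ be $\gamma$-stable. If $0<\Delta\le\max\{1/\sqrt T,\ 1/(\gamma T)\}$, then*

$$
\frac1{2^d}\sum_{\theta\in\{-\Delta,\Delta\}^d}\mathrm{Reg}_T(\pi,\theta)\ \ge\ \frac{dT\Delta}{3}. \tag{5}
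$$

*In particular, for every $\rho>0$, every $\rho$-Table zCDP policy, and hence every $\rho$-Interactive zCDP policy, satisfies*

$$
\sup_{\theta\in\mathbb R^d}\mathrm{Reg}_T(\pi,\theta)\ \ge\ \frac d3\max\left\{\sqrt T,\ \sqrt{\frac2\rho}\right\}. \tag{6}
$$

The proof, in Appendix A, applies Lemma 2 along each edge of the cube $\{-\Delta,\Delta\}^d$. The theorem has three consequences.

*1. The original bound on the original instances.* Inequality (6) implies (1). A supremum over all of $\mathbb R^d$ can be inflated just by scaling $\theta$, so the size of the hard instances matters. The instances behind (1) have $\Delta=1/\sqrt T$ and $\Delta=1/(T\sqrt\rho)$. Both are covered by (5), which gives $d\sqrt T/3$ and $d/(3\sqrt\rho)$ on them.

*2. Bounded parameters.* If we require $\|\theta\|_\infty\le b$, then (5) gives the lower bound $\frac d3\min\{bT,\ \max\{\sqrt T,1/\gamma\}\}$.

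*3. Approximate DP.* By Lemma 1, an $(\epsilon,\delta)$-Table DP policy has worst-case regret at least $\frac d3\max\{\sqrt T,\ 1/(\epsilon+\delta)\}$. The coupling argument of [1] does not cover this case. A term of order $d/(\epsilon+\delta)$ is known in the different setting of contextual bandits under joint DP [13].

### C. Lower Bound on Regret for Finite-armed Bandits

Now let $\mathcal A=[K]$. An environment $\nu=(P_a)_{a\in[K]}$ assigns a reward law to each arm. Let $m_\nu$ be the law of the action sequence in $\nu$, and let $N_a$ count the pulls of arm $a$. If $\mu_a$ is the mean of $P_a$, the regret is $\sum_a(\max_b\mu_b-\mu_a)\,\mathbb E_\nu[N_a]$.

**Lemma 3 (TV Decomposition).** *If $\pi$ is $\rho$-Interactive zCDP, then any two environments $\nu=(P_a)$ and $\nu'=(P'_a)$ satisfy*

$$
\mathrm{TV}(m_\nu,m_{\nu'})\le\sqrt{\rho/2}\ \sum_{a=1}^K\mathbb E_\nu[N_a]\,\mathrm{TV}(P_a,P'_a).
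$$

**Theorem 2 (Minimax Lower Bound for Finite-armed Bandits).** *Let $K\ge2$, $T\ge1$ and $\rho>0$, and let $\pi$ be $\rho$-Interactive zCDP. Suppose that*

$$
0<\Delta\le\tfrac12\max\big\{\sqrt{K/T},\ K/(T\sqrt\rho)\big\}.
$$

*Then $\pi$ has regret at least $T\Delta/4$ in some unit-variance Gaussian environment with means in $\{0,\Delta\}$. In particular, the minimax regret is at least $\frac18\max\{\sqrt{KT},\ K/\sqrt\rho\}$.*

Both results are proved in Appendix B.

### D. The KL Decomposition

Put $\tau_a=\mathrm{TV}(P_a,P'_a)$. The lower bounds of [1] are deduced from [1, Theorem 8], which asserts that every $\rho$-Interactive zCDP policy satisfies

$$
\mathrm{KL}(m_\nu\|m_{\nu'})\le\rho\,\mathbb E_\nu\Big[\Big(\sum_t\tau_{A_t}\Big)^2+\sum_t\tau_{A_t}(1-\tau_{A_t})\Big]. \tag{7}
$$

Its proof treats the disagreements between coupled rewards as independent Bernoulli$(\tau_{A_t})$ variables given the *whole* action sequence. However, later actions carry information about earlier rewards.

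**Proposition 1.** *Inequality (7) fails for some policy and pair of environments with $K=3$ and $\rho=25$.*

The example is in Appendix C. It does not decide whether (7) holds for $\rho\le1$, the range in which [1] applies it. Theorems 1 and 2 do not depend on this question.

## V. Conclusion and Future Works

Both terms of the linear bandit lower bound come from one quantity, the slope of the expected action. Sampling noise bounds it by $\sqrt t$, and zCDP bounds it by $t\sqrt{\rho/2}$. These bounds cross at $t=2/\rho$, which explains the high- and low-privacy regimes identified in [1].

Our argument treats each coordinate separately and uses privacy only through total variation. It would be interesting to know whether treating the coordinates jointly improves the dependence on $d$ in the privacy term.

## Appendix A. Linear Bandits

### A. Proof of Lemma 2

**Step 1: The slope is a correlation.** The kernels of the policy do not depend on $\theta$. Hence the law of $(A_1,R_1,\dots,R_{t-1},A_t)$ under $\theta$ has density

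$$
L_\theta=\exp\sum_{s<t}\Big(R_s\langle\theta,A_s\rangle-\tfrac12\langle\theta,A_s\rangle^2\Big)
$$

with respect to its law under the parameter $0$. Its derivative is $\partial_{\theta_i}L_\theta=L_\theta\sum_{s<t}(R_s-\langle\theta,A_s\rangle)A_{s,i}$.

For $\theta$ in a bounded set, this derivative is dominated by $C\exp(C\sum_{s<t}|R_s|)$ for some constant $C$. That bound is integrable under the parameter $0$, where the $R_s$ are independent standard Gaussians. We may therefore differentiate $\mathbb E_\theta[A_{t,i}]=\mathbb E_0[A_{t,i}L_\theta]$ under the expectation:

$$
\frac{\partial}{\partial\theta_i}\mathbb E_\theta[A_{t,i}]=\mathbb E_\theta\Big[A_{t,i}\sum_{s<t}\eta_sA_{s,i}\Big]. \tag{8}
$$

**Step 2: The bound without privacy.** The variables $\eta_sA_{s,i}$ are martingale differences with second moments at most $1$. Their sum over $s<t$ thus has second moment at most $t-1$. Since $|A_{t,i}|\le1$, Cauchy–Schwarz bounds the absolute value of (8) by $\sqrt{t-1}$.

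**Step 3: The bound with privacy.** Fix $\theta$ and $s<t$. Draw the whole noise vector $\eta=(\eta_1,\dots,\eta_T)$ before the interaction starts. Given $\eta$, the policy runs on the table with rows $x_u(a)=\langle\theta,a\rangle+\eta_u$. Let $F(\eta)$ be the expectation of $A_{s,i}A_{t,i}$ on this table.

Let $\eta'$ be $\eta$ with the sign of its $s$-th entry flipped. The tables of $\eta$ and $\eta'$ are neighbours, and $A_{s,i}A_{t,i}\in[-1,1]$. By stability and (3), $|F(\eta)-F(\eta')|\le2\gamma$. Since $\eta'$ has the same law as $\eta$,

$$
\big|\mathbb E_\theta[\eta_sA_{s,i}A_{t,i}]\big|
=\big|\mathbb E[\eta_sF(\eta)]\big|
=\tfrac12\big|\mathbb E\big[\eta_s\big(F(\eta)-F(\eta')\big)\big]\big|
\le\gamma\,\mathbb E|\eta_s|\le\gamma .
$$

Summing over $s<t$ bounds the absolute value of (8) by $\gamma(t-1)$. ∎

### B. Proof of Theorem 1

**Step 1: Averaging over the cube.** Fix $t$ and $i$. Split $\{-\Delta,\Delta\}^d$ into pairs $\theta^+,\theta^-$ that differ only in coordinate $i$, with $\theta^\pm_i=\pm\Delta$. By Lemma 2 and the mean value theorem, the average of $\theta_i\,\mathbb E_\theta[A_{t,i}]$ over a pair is

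$$
\frac\Delta2\big(\mathbb E_{\theta^+}[A_{t,i}]-\mathbb E_{\theta^-}[A_{t,i}]\big)\le\Delta^2\ell_t .
$$

By (4), the average regret over the cube is therefore at least $d\Delta\big(T-\Delta\sum_{t\le T}\ell_t\big)$.

**Step 2: Summing the slopes.** We have $\sum_{t\le T}\ell_t\le\min\{\frac23T^{3/2},\ \frac12\gamma T^2\}$. Since $\Delta\le1/\sqrt T$ or $\Delta\le1/(\gamma T)$, it follows that $\Delta\sum_{t\le T}\ell_t\le2T/3$. This proves (5). For (6), take $\gamma=\sqrt{\rho/2}$ from Lemma 1 and the largest admissible $\Delta$. ∎

## Appendix B. Finite-armed Bandits

### A. Proof of Lemma 3

Fix an event $E\subseteq[K]^T$ and put $\gamma=\sqrt{\rho/2}$.

**Step 1: The effect of one reward.** Fix a history $h=(a_1,r_1,\dots,r_{s-1},a_s)$. Let $v_h(r)$ be the probability of $E$ when the policy is continued from $(h,r)$ in the environment $\nu'$. We claim that $|v_h(r)-v_h(r')|\le\gamma$ for all $r,r'$.

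Consider the adversary that queries $a_1,\dots,a_s$ in the first $s$ rounds and takes $q_t=o_t$ afterwards. Let the first $s$ rows of the table be constant, with values $r_1,\dots,r_{s-1},r$. Draw the remaining rows independently from $\bigotimes_aP'_a$. Then $v_h(r)$ is the probability that $(a_1,\dots,a_s,o_{s+1},\dots,o_T)\in E$.

Replacing $r$ by $r'$ changes one row. For each value of the remaining rows, Definition 1 and (2) show that this probability changes by at most $\gamma$. Averaging over those rows proves the claim.

**Step 2: Telescoping.** Let $p_s$ be the probability of $E$ when the rewards come from $\nu$ in rounds $1,\dots,s$ and from $\nu'$ afterwards. Thus $p_T=m_\nu(E)$ and $p_0=m_{\nu'}(E)$.

In the experiments defining $p_s$ and $p_{s-1}$, the history $H=(A_1,R_1,\dots,R_{s-1},A_s)$ has the same law as in $\nu$. By Step 1 and (3),

$$
|p_s-p_{s-1}|=\Big|\mathbb E_\nu\Big[\int v_H\,dP_{A_s}-\int v_H\,dP'_{A_s}\Big]\Big|
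\le\gamma\,\mathbb E_\nu\big[\mathrm{TV}(P_{A_s},P'_{A_s})\big].
$$

Sum over $s$ and take the supremum over $E$. ∎

### B. Proof of Theorem 2

**Step 1: Choosing the environments.** We use the construction of [14], with Gaussian rewards. In $\nu$, every arm has law $\mathcal N(0,1)$. Choose an arm $a$ with $\mathbb E_\nu[N_a]\le T/K$. Obtain $\nu'$ by raising its mean to $\Delta$.

**Step 2: Bounding the distance.** The log-likelihood ratio of the history under $\nu$ against $\nu'$ is $\sum_s\mathbf 1\{A_s=a\}(\Delta^2/2-\Delta R_s)$. Its mean under $\nu$ is at most $T\Delta^2/(2K)$. By (2),

$$
\mathrm{TV}(m_\nu,m_{\nu'})\le\frac\Delta2\sqrt{\frac TK}.
$$

Inequality (2) also gives $\mathrm{TV}(\mathcal N(0,1),\mathcal N(\Delta,1))\le\Delta/2$. Hence, by Lemma 3,

$$
\mathrm{TV}(m_\nu,m_{\nu'})\le\frac\Delta2\cdot\frac{T\sqrt\rho}{K}.
$$

By the assumption on $\Delta$, one of these two bounds is at most $1/4$.

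**Step 3: Bounding the regret.** By (3), $\mathbb E_{\nu'}[N_a]\le T/K+T/4\le3T/4$. The regret in $\nu'$ is therefore $\Delta(T-\mathbb E_{\nu'}[N_a])\ge T\Delta/4$. ∎

## Appendix C. Proof of Proposition 1

**Step 1: The construction.** In $\nu'$, all three arms always pay $0$. The environment $\nu$ is the same, except that arm 1 is Bernoulli$(1/2)$. Thus $\tau_1=1/2$ and $\tau_2=\tau_3=0$.

Let $T=n+2$ and $\kappa=\sqrt{192/n}$. Write $b_t=\mathbf 1\{r_t=1\}$ and $J=b_1+b_2$. The policy acts as follows.

- In round 1, it plays arm 1.
- In round 2, it plays arm 1 with probability $(1+2b_1)/4$, and arm 2 otherwise.
- In each later round, it independently plays arm 3 with probability $e^{\kappa J}/(1+e^{\kappa J})$, and arm 2 otherwise.

**Step 2: Privacy.** Two Bernoulli laws $P,Q$ whose log-odds differ by $u$ satisfy $D_\alpha(P\|Q)\le\alpha u^2/8$ [15]. Indeed, $Z=\log(dP/dQ)$ ranges over an interval of length $|u|$, so Hoeffding's lemma gives $\log\mathbb E_Pe^{\lambda Z}\le\lambda\mathbb E_PZ+\lambda^2u^2/8$. Taking $\lambda=-1$ yields $\mathbb E_PZ\le u^2/8$. Taking $\lambda=\alpha-1$ then yields the bound.

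Fix an adversary and two neighbouring tables. Given the earlier outputs, the queries agree on both tables, so at most one of $b_1,b_2$ differs. The log-odds therefore differ by at most $2\log3$ in round 2, and by at most $\kappa$ in each later round. Uniform bounds on conditional Rényi divergences add, as one sees by summing out the outputs from last to first. The divergence of the whole output is thus at most

$$
\alpha\big((2\log3)^2+n\kappa^2\big)/8\le25\alpha .
$$

Hence the policy is $25$-Interactive zCDP.

**Step 3: The right side of (7).** Under $\nu$, the count $N_1$ is uniform on $\{1,2\}$. The right side of (7) equals

$$
25\,\mathbb E_\nu\big[N_1^2/4+N_1/4\big]=25\,(5/8+3/8)=25.
$$

**Step 4: The left side of (7).** Let $w_j=\mathbb P_\nu(J=j)$. We have $\mathbb E_\nu J=3/4$ and $w_2=\frac12\cdot\frac34\cdot\frac12=\frac3{16}$. Hence $\mathbb E_\nu J^2=\mathbb E_\nu J+2w_2=9/8$.

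Let $Q_j$ be the law of the last $n$ actions given $J=j$. These actions have law $Q_0$ under $\nu'$, and law $\bar Q=\sum_jw_jQ_j$ under $\nu$. Data processing and the inequality $\bar Q\ge w_jQ_j$ give

$$
\mathrm{KL}(m_\nu\|m_{\nu'})\ge\sum_jw_j\,\mathbb E_{Q_j}\Big[\log\frac{\bar Q}{Q_0}\Big]
\ge\sum_jw_j\big(\mathrm{KL}(Q_j\|Q_0)+\log w_j\big).
$$

A Bernoulli law with log-odds $u$ has KL divergence $u^2/8+O(u^4)$ from the fair coin. So $\mathrm{KL}(Q_j\|Q_0)\to24j^2$ as $n\to\infty$. Also, $\sum_jw_j\log w_j\ge-\log3$. Therefore

$$
\liminf_{n\to\infty}\mathrm{KL}(m_\nu\|m_{\nu'})\ge24\cdot\frac98-\log3=27-\log3>25,
$$

and (7) fails for all sufficiently large $n$. ∎
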